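# Heavy-Tail and Dependence Costs Add: Conformal Risk Bounds for Value-at-Risk and Expected-Shortfall Forecasts Under Conditional Moments and Stationary β-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Qiu, Zhu and Ladikas calibrate a value-at-risk and expected-shortfall forecaster by conformal risk control. They bound its excess tail loss by order $D^{(p-1)/p}$, where $D$ collects regime drift and a mixing cost accumulated over separated calibration points. We show that, under their conditional $p$-th moment assumption, this exponent need not act on the mixing cost. For stationary β-mixing data, calibration on all $n$ consecutive observations has excess risk $O(d_n+n^{-(p-1)/p})$, where $d_n\asymp\min_q\{q/n+\bar\beta(q)\}$ and $\bar\beta$ bounds the mixing coefficients. A version with age and regime weights holds without stationarity, on average over a test window and with a drift term. For uniform weights, an explicit range of budgets and every mixing envelope positive at lag two, the order is exact for this calibration rule. With only an unconditional moment, the exact order is $d_n^{(p-1)/p}$. For the pure severity loss with inflation scaled by the predicted tail gap, the rate improves to $n^{-\min\{1,\gamma,p-1\}}$ when $\bar\beta(k)=k^{-\gamma}$ and $\gamma\ne1$. That rate is exact for small budgets, and it also bounds the unconditional expected shortfall of the gap-normalised forecast residual.

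**Keywords:** conformal risk control; expected shortfall; value-at-risk; heavy tails; mixing sequences; regime drift

**MSC:** 62G15; 62M10; 91G70; 60G10

## 1. Introduction

Internal-model capital for market risk rests on expected shortfall [2]. A calibration layer for a risk forecaster must therefore account for the size of value-at-risk breaches as well as their number. Ye et al. [1] build such a layer. They shift both forecasts by one inflation parameter and tune it by conformal risk control [3], using a loss that charges each breach and its depth.

The difficulty is that breach depth is unbounded and the observations are dependent. In [1] these two features are handled in turn. Capping the depth at $M$ costs order $M^{1-p}$ under a $p$-th moment, and non-exchangeability costs order $MD$ for a total-variation budget $D$. Balancing the two gives $D^{\theta}$, where throughout
$$\theta=(p-1)/p$$
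([1], Corollary 1). To make $D$ explicit, the calibration sample is thinned and one mixing coefficient is paid per retained point ([1], Proposition 1).

The moment assumption of [1] is conditional on the past, but the proof uses only its unconditional consequence. The conditional form says more: large breaches rarely arrive together. A long block of losses has an average of constant order unless it contains a rare large term. We use this fact to separate the tail cost from the dependence cost.

By *excess risk* we mean the expected test loss minus the level to which the empirical risk is tuned. The expectation covers calibration and test data. An order is *exact* if it matches, up to constants, the worst case of the calibration rule over the stated class. There are three contributions.

1. **An additive bound** (Theorem 1). Under the conditional moment assumption and stationary β-mixing, the uncapped, unthinned rule has excess $O(d_n+n^{-\theta})$. The rule uses neither the moment bound nor the mixing rate. The theorem also covers random regime weights, at the price of a drift term, and non-stationary data averaged over a test window.
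2. **Matching lower bounds** (Theorem 2). For stationary data, uniform weights and an explicit range of budgets, this order is exact for every mixing envelope positive at lag two. With an unconditional moment the exact order is $d_n^\theta$, so the conditional assumption is what makes the costs add.
3. **A faster rate for the pure severity loss** (Theorems 3 and 4). If only breach depth is charged and the inflation scale is the predicted tail gap, the rate improves again. It is $O(1/n)$ for stationary, geometrically mixing data with two conditional moments. This gives a bound on an actual expected shortfall (Corollary 3).

Table 1 compares the rates. The next sections review earlier work, fix the setting and the rule, and give the proofs.

**Table 1.** Exponent $e$ in the excess risk $n^{-e}$ for stationary data with $\bar\beta(k)=k^{-\gamma}$. Exactness holds in the budget ranges of Theorems 2 and 4.

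| Setting | Exponent | At $p=\gamma=2$ | Status |
|---|---|---|---|
| Separated calibration [1] | $\theta\gamma/(\gamma+2)$ | 1/4 | upper bound |
| Unconditional moment only | $\theta\gamma/(\gamma+1)$ | 1/3 | exact |
| Conditional moment, as assumed in [1] | $\min\{\gamma/(\gamma+1),\theta\}$ | 1/2 | exact |
| Same, pure severity with gap scaling, $\gamma\ne1$ | $\min\{1,\gamma,p-1\}$ | 1 | exact |

The first row is our optimisation of the bounds in [1]. With $m$ retained points, the conformal correction, the mixing cost and the cap contribute orders $M/m$, $Mm\bar\beta(n/m)$ and $M^{1-p}$.

## 2. Related Work

### 2.1. Conformal Calibration Under Dependence

The swap bound of Barber et al. [4] was extended to bounded monotone losses by Farinhas et al. [5], and it underlies [1]. Blocking arguments give square-root rates for coverage [6] and for bounded risks [7].

The closest result on the dependence side is due to Barber and Pananjady [8]. For stationary data and a pretrained score without memory, they bound the coverage loss by $\min_q\{q/(n+1)+2\beta(q)\}$, in their lag convention. They use the stability of a quantile when a block is deleted. We borrow that idea, and the bounded case of Theorem 1 is a weighted risk-control counterpart of their bound. Later work treats the jackknife [9], local stationarity [10], functional dependence [11] and regime-weighted value-at-risk [12]. These papers concern coverage, where the loss is an indicator.

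### 2.2. Heavy Tails and Stability

Mulumudi et al. [13] study conditional value-at-risk minimisation under unconditional moments and β-mixing. There, dependence reduces the effective sample size inside a tail-dependent rate. Our Lemma 1 is an integrated martingale inequality of Fuk–Nagaev type [14], proved by the usual truncation method.

Stability has long been combined with mixing [15], recently also in expected-shortfall backtesting [16]. Angelopoulos [17] obtains $O(1/n)$ excess for exchangeable, bounded, Lipschitz losses when the empirical risk crosses the budget with a guaranteed slope. Theorem 3 also uses the stability of a root, but it assumes no slope, loss bound or exchangeability. Its successive deletion of growing neighbourhoods is in the spirit of Tikhomirov [18].

### 2.3. Expected-Shortfall Control

Yeh et al. [19] control conditional value-at-risk for bounded exchangeable losses by fixing the cutoff in the Rockafellar–Uryasev formula [20]. Corollary 3 uses their device. Chen et al. [21] control an empirical version online. Feldman et al. [22] show that calibrating directly to empirical conditional value-at-risk can fail under exchangeability. Judging a capital estimate by the risk of the residual position follows Pitera and Schmidt [23].

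### 2.4. Research Gap and Novelty

Truncating the loss and then applying a bounded-loss theorem uses only unconditional moments. By Theorem 2, no such argument can improve on $d_n^\theta$ for the general loss. To our knowledge, the additive rate, the faster severity rate and their lower bounds are new.

## 3. Preliminaries and Assumptions

### 3.1. Data and Dependence

The forecaster is fixed. Let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration to which the losses $L_t$ are adapted. The following quantities are $\mathcal F_{t-1}$-measurable:

- the forecasts $\widehat{\mathrm{VaR}}_t$ and $\widehat{\mathrm{ES}}_t$, with gap $g_t=\widehat{\mathrm{ES}}_t-\widehat{\mathrm{VaR}}_t>0$;
- an inflation scale $s_t>0$;
- a regime label $r_t\in\{1,\dots,K\}$.

Put
$$S_t=(L_t-\widehat{\mathrm{VaR}}_t)_+/g_t,\qquad u_t=s_t/g_t,\qquad Z_t=(S_t,u_t,r_t).$$

**Definition 1** (Mixing coefficients)**.** Write $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The coefficient $\beta(k)$ is the supremum over $t$ of this distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+k}$ and the product of their laws.

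### 3.2. Assumptions

**Assumption 1** (Mixing)**.** For all $k\ge1$, $\beta(k)\le\bar\beta(k)$, where $\bar\beta$ is non-increasing, takes values in $[0,1]$ and tends to zero.

**Assumption 2** (Conditional moment)**.** For some $p>1$ and $0<\kappa<\infty$, $\mathbb E[S_t^p\mid\mathcal F_{t-1}]\le\kappa$ almost surely for all $t$.

Assumption 2 is Assumption 4 of [1]. We include the scale and the label in the mixing process because the calibration rule uses them.

For real $N\ge1$, define
$$q_N=\min\{q\in\mathbb N,\ q\ge1:\bar\beta(q)\le q/N\},\qquad d_N=q_N/N .$$
If $1\le k<q_N$, then
$$\bar\beta(k)\ge\bar\beta(q_N-1)>(q_N-1)/N\ge d_N/2. \tag{1}$$
Hence $d_N$ is within a factor of two of $\min_{q\ge1}\{q/N+\bar\beta(q)\}$. It is of order $N^{-\gamma/(\gamma+1)}$ for $\bar\beta(k)=k^{-\gamma}$, and of order $(\log N)/N$ for a geometric envelope.

## 4. Methodology

### 4.1. The Tail-Severity Loss

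An inflation $\lambda\ge0$ adds $\lambda s_t$ to both forecasts. For $a\ge0$, $b>0$ and $M\in(0,\infty]$, the loss of [1] is
$$\ell_t^M(\lambda)=a\,\mathbf 1\{S_t>\lambda u_t\}+b\min\{(S_t-\lambda u_t)_+,M\}.$$
It is non-increasing and right-continuous in $\lambda$, and it vanishes for large $\lambda$. The minima defining the thresholds below therefore exist and are measurable. Write
$$\ell_t=\ell_t^\infty,\qquad Y_t=\ell_t^M(0),\qquad B=a+bM,\qquad \sigma=a+b\kappa^{1/p},\qquad A=\max\{2,p\}.$$
Assumption 2 gives $\mathbb E[Y_t^p\mid\mathcal F_{t-1}]\le\sigma^p$. Whenever $\mathbb ES_t^p\le\kappa$, we also have
$$\mathbb E\sup_\lambda\{\ell_t(\lambda)-\ell_t^M(\lambda)\}=b\,\mathbb E(S_t-M)_+\le b\kappa M^{1-p}. \tag{2}$$

### 4.2. Weighted Calibration

Let $w_1,\dots,w_n\ge0$ be deterministic weights, indexed by age and summing to one. They vanish on an initial purge gap, which may be empty, and are non-increasing afterwards. Put $N=1/\max_iw_i$. Let $h:\{1,\dots,K\}^2\to(0,1]$ measure the similarity of regimes. For a budget $\alpha>0$, define
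$$G_{t,k}(\lambda)=\sum_{i=1}^n w_i\,h(r_{t-i},k)\{\ell^M_{t-i}(\lambda)-\alpha\},\qquad \widehat\lambda_{t,k}=\min\{\lambda\ge0:G_{t,k}(\lambda)\le0\}. \tag{3}$$
The inflation used on day $t$ is $\widehat\lambda_t=\widehat\lambda_{t,r_t}$.

The dense controller of [1], given by its Equations (5) and (6), has exponential age weights and
$$h(l,k)=(1+\eta\mathbf 1\{l=k\})/(1+\eta).$$
It requires $G_{t,r_t}$ to be at most a positive multiple of $\alpha-B$. For $\alpha\le B$ its inflation is thus at least $\widehat\lambda_t$, so upper bounds for (3) apply to it.

By the *uniform rule* we mean the case $K=1$, $h=1$, $w_i=1/n$, $M=\infty$ on day $n+1$:
$$\widehat\lambda(\alpha)=\min\Big\{\lambda\ge0:\frac1n\sum_{i=1}^n\ell_i(\lambda)\le\alpha\Big\}. \tag{4}$$

## 5. Theoretical Analysis

We first control block sums of the loss. We then prove the additive bound, show that it is exact, and turn to the pure severity loss.

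### 5.1. Block Sums and Decoupling

**Lemma 1** (Overshoot of a sum)**.** *Let $V_1,\dots,V_m\ge0$ be adapted, and let $\nu$ be a constant. Suppose that $\sum_i\mathbb E[V_i\mid\mathcal F_{i-1}]\le1$ and $\sum_i\mathbb E[V_i^p\mid\mathcal F_{i-1}]\le\nu$ almost surely. Then $\mathbb E(\sum_iV_i-A)_+\le4\nu$.*

**Proof.** The cases $\nu=0$ and $\nu\ge1$ are immediate, so let $0<\nu<1$. Put $U_i=\min\{V_i,1\}$. Then $\sum_i\mathbb E(V_i-U_i)\le\nu$, and
$$\sum_i\mathbb E[U_i^2\mid\mathcal F_{i-1}]\le\nu^{1/(A-1)}.$$
For $p\le2$ this holds because $U_i^2\le V_i^p$. For $p>2$ it is Hölder's inequality applied to $U_i^2=U_i^{(p-2)/(p-1)}(U_i^p)^{1/(p-1)}$.

For $x\in[0,1]$ and $s\ge0$ we have $e^{sx}\le1+sx+e^sx^2$. The associated exponential supermartingale gives
$$\mathbb E\exp\Big(s\sum_iU_i\Big)\le\exp\big(s+e^s\nu^{1/(A-1)}\big).$$
Take $s=1+\log(1/\nu)/(A-1)$, so that the right side is $e^{s+e}$. Since $s\ge1$, we have $y_+\le e^{sy-1}$ for all real $y$. Therefore
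$$\mathbb E\Big(\sum_iU_i-A\Big)_+\le e^{e-1-s(A-1)}=e^{e-A}\nu\le3\nu .$$
Adding the truncation cost $\nu$ proves the claim. □

From now on, $(\sigma_1,\sigma_2)$ denotes either of two pairs:
$$(\sigma_1,\sigma_2)=\begin{cases}(A\sigma,\ (A+4)\sigma)&\text{under Assumption 2, for any }M\le\infty,\\ (B,\ 0)&\text{for }M<\infty\text{, with no moment assumption.}\end{cases} \tag{5}$$
For a deterministic, finitely supported vector $c\ge0$, write $\Xi_c=\sum_tc_tY_t$.

**Lemma 2** (Maxima and change of measure)**.**

*(i) If $\|c^j\|_1\le W$ for $j=1,\dots,m$, then*
$$\mathbb E\max_j\Xi_{c^j}\le\sigma_1W+\sigma_2\Big(\sum_j\|c^j\|_p^p\Big)^{1/p}.$$

*(ii) Let $P$ be the joint law of finitely many $Z_t$, including those with $c_t>0$. Let $Q$ satisfy $d_{\rm TV}(P,Q)\le\delta$ and give $\Xi_c$ the same law as $P$ does. If $-c_0\le\Phi\le\Xi_c$ pointwise for a constant $c_0\ge0$, then*
$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|\le(c_0+\sigma_1\|c\|_1)\,\delta+\sigma_2\|c\|_p\,\delta^\theta .$$

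**Proof.** For the pair $(B,0)$, both claims follow from $\Xi_c\le B\|c\|_1$. Consider the first pair, and leave aside the trivial cases of zero vectors and $\delta=0$. Lemma 1 with $V_t=c_tY_t/H$ gives
$$\mathbb E(\Xi_c-AH)_+\le4\sigma^p\|c\|_p^pH^{1-p}\qquad\text{for }H\ge\sigma\|c\|_1. \tag{6}$$

For (i), use $\max_j\Xi_{c^j}\le AH+\sum_j(\Xi_{c^j}-AH)_+$ with $H=\sigma\max\{W,(\sum_j\|c^j\|_p^p)^{1/p}\}$.

For (ii), write $\Phi=\min\{\Phi,AH\}+(\Phi-AH)_+$. The two expectations of the first part differ by at most $(c_0+AH)\delta$. Both expectations of the second part lie between zero and the right side of (6). Now take $H=\sigma\max\{\|c\|_1,\|c\|_p\delta^{-1/p}\}$. □

In (ii), the factor $\delta^\theta$ multiplies $\|c\|_p$, whereas an unconditional moment would give $\|c\|_1$. For an average over $q$ days this gains a factor $q^{-\theta}$.

**Lemma 3** (Decoupling an interval)**.** *Let $I$ be an interval of days and $O$ a set of days at distance at least $q$ from $I$. The law of $(Z_I,Z_O)$ is within $3\beta(q)$ of the product of its two marginals. If $O$ precedes $I$, the bound is $\beta(q)$.*

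**Proof.** The last claim follows from Definition 1. In general, split $O$ into its earlier and later parts. Separate the earlier part from everything else, then separate $I$ from the later part, and finally restore the joint law of the two parts of $O$. Each step costs at most $\beta(q)$. □

### 5.2. An Additive Bound for Dense Weighted Calibration

Let $\pi_{t,k}=\mathbb P(r_t=k)$ and $m_{t,k}=\sum_iw_i\,\mathbb Eh(r_{t-i},k)$. Labels of probability zero are omitted from sums over $k$. The test and calibration risk curves are
$$R_{t,k}(\lambda)=\mathbb E[\ell_t^M(\lambda)\mid r_t=k],\qquad \bar R_{t,k}(\lambda)=\frac1{m_{t,k}}\sum_iw_i\,\mathbb E[h(r_{t-i},k)\ell^M_{t-i}(\lambda)].$$
For test days $1,\dots,T$, put
$$\Delta_t=\sum_k\pi_{t,k}\sup_{\lambda\ge0}\{R_{t,k}(\lambda)-\bar R_{t,k}(\lambda)\},\qquad \Gamma=\max_{1\le t\le T}\sum_k\frac{\pi_{t,k}}{m_{t,k}}.$$
The drift $\Delta_t$ involves only one-day marginals, and $1\le\Gamma\le1/\min h$.

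**Theorem 1** (Additive bound)**.** *Under Assumption 1, for either pair in (5) and every $T\ge1$, the rule (3) satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell_t^M(\widehat\lambda_t)\le\alpha+\frac1T\sum_{t=1}^T\Delta_t+\Gamma\big(17\sigma_1d_N+16\sigma_2N^{-\theta}\big)+2\sigma_2\Big(\frac{d_N}T\Big)^\theta . \tag{7}$$
*The last term is at most $2\sigma_2N^{-\theta}$ when $T\ge q_N$. If $(Z_t)$ is stationary, the bound holds for each single day without that term. In particular, under stationarity and Assumptions 1 and 2,*
$$\mathbb E\,\ell_{n+1}(\widehat\lambda(\alpha))\le\alpha+17A\sigma\,d_n+16(A+4)\sigma\,n^{-\theta}. \tag{8}$$

**Proof.** Since $\mathbb EY_t\le\sigma_1$, we may assume $\alpha\le\sigma_1$ and $q_N\le N$. Write $q=q_N$ and $d=d_N$, so that $\beta(q)\le d$ and $d/q=1/N$. Steps 1–3 fix $t$ and $k$.

*Step 1 (deleting blocks).* Extend $w$ by zeros and split the ages into blocks $I_j=\{(j-1)q+1,\dots,jq\}$, for $1\le j\le\lceil n/q\rceil$. Let $G_j$ be the contribution of $I_j$ to $G_{t,k}$, and put
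$$\bar G_j(\lambda)=\mathbb EG_j(\lambda),\qquad W_j=\sum_{i\in I_j}w_i\le d,\qquad \Xi_j=\sum_{i\in I_j}w_iY_{t-i}.$$
Each $G_j$ is non-increasing, and $-\alpha W_j\le G_j\le\Xi_j$. Define
$$\lambda^\circ_{t,k}=\min\Big\{\lambda\ge0:\sum_{l\ge3}G_l(\lambda)\le2\alpha d\Big\},\qquad \lambda_j=\min\Big\{\lambda\ge0:\sum_{l\ge3,\ |l-j|\ge2}G_l(\lambda)\le5\alpha d\Big\}.$$
Deleting one block raises a sum by at most $\alpha d$. Hence
$$\lambda_j\le\lambda^\circ_{t,k}\le\widehat\lambda_{t,k}. \tag{9}$$

*Step 2 (a pathwise bound).* At most five blocks are missing from the sum that defines $\lambda_j$. Thus $G_{t,k}(\lambda_j)\le5\alpha d+5\max_l\Xi_l$ for every $j$. By monotonicity,
$$\sum_jG_j(\lambda_j)\le G_{t,k}\big(\min_j\lambda_j\big)\le5\alpha d+5\max_l\Xi_l .$$
Since $\|w\|_p\le N^{-\theta}$, Lemma 2(i) gives
$$\sum_j\mathbb EG_j(\lambda_j)\le10\sigma_1d+5\sigma_2N^{-\theta}. \tag{10}$$

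*Step 3 (decoupling the calibration blocks).* The threshold $\lambda_j$ uses only days at distance greater than $q$ from block $j$. Under the product law of Lemma 3, the mean of $G_j(\lambda_j)$ is $\mathbb E\bar G_j(\lambda_j)$. Lemma 2(ii) with $\delta=3d$ yields
$$\mathbb E\bar G_j(\lambda_j)\le\mathbb EG_j(\lambda_j)+6\sigma_1W_jd+3\sigma_2\|w_{I_j}\|_p\,d^\theta. \tag{11}$$
The first two blocks with non-zero weight have largest weight at most $1/N$. Each later block $j$ has largest weight at most $W_{j-1}/q$. Consequently
$$\sum_j\|w_{I_j}\|_p\le q^{1/p}(2/N+1/q)\le3q^{-\theta}.$$
Now sum (11) over $j$. Using (9), (10) and $\sum_j\bar G_j=m_{t,k}(\bar R_{t,k}-\alpha)$, we obtain
$$m_{t,k}\big\{\mathbb E\bar R_{t,k}(\lambda^\circ_{t,k})-\alpha\big\}\le16\sigma_1d+14\sigma_2N^{-\theta}.$$
Averaging over labels gives
$$\sum_k\pi_{t,k}\,\mathbb ER_{t,k}(\lambda^\circ_{t,k})\le\alpha+\Delta_t+\Gamma(16\sigma_1d+14\sigma_2N^{-\theta}). \tag{12}$$

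*Step 4 (decoupling the test days).* Split $\{1,\dots,T\}$ into $\lceil T/q\rceil$ intervals of length at most $q$, and let $J$ be one of them. For $t\in J$, the thresholds $\lambda^\circ_{t,k}$ use only ages above $2q$, hence only days before $\min J-q$. Apply Lemmas 2(ii) and 3 to $\Phi=\sum_{t\in J}\ell^M_t(\lambda^\circ_{t,r_t})$. Together with (9), this gives
$$\sum_{t\in J}\mathbb E\ell_t^M(\widehat\lambda_t)\le\sum_{t\in J}\sum_k\pi_{t,k}\,\mathbb ER_{t,k}(\lambda^\circ_{t,k})+\sigma_1|J|d+\sigma_2|J|^{1/p}d^\theta .$$
Moreover,
$$\frac{d^\theta}{T}\sum_J|J|^{1/p}\le2\Big(\frac d{\min\{q,T\}}\Big)^\theta\le2N^{-\theta}+2(d/T)^\theta .$$
Combining these bounds with (12) and $\Gamma\ge1$ proves (7).

Under stationarity, $\mathbb E\ell_t^M(\widehat\lambda_t)$ and $\Delta_t$ do not depend on $t$, and $\Gamma$ does not depend on $T$. We may therefore let $T\to\infty$. For the uniform rule we then have $N=n$, $\Gamma=1$ and $\Delta_t=0$, which gives (8). □

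**Corollary 1** (Regime drift)**.** *Let Assumptions 1 and 2 hold. Suppose, as in [1], that the law of $(S_t,u_t)$ given $r_t=k$ is a fixed $P^{(k)}$. Put $\Delta_{\rm reg}=\max_{k,l}d_{\rm TV}(P^{(k)},P^{(l)})$ and*
$$\rho=\frac1T\sum_{t=1}^T\sum_k\frac{\pi_{t,k}}{m_{t,k}}\sum_iw_i\,\mathbb E\big[h(r_{t-i},k)\mathbf 1\{r_{t-i}\ne k\}\big].$$
*If $T\ge q_N$ or the process is stationary, then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell_t(\widehat\lambda_t)\le\alpha+\sigma\rho\,\Delta_{\rm reg}^\theta+18(A+4)\sigma\Gamma\,(d_N+N^{-\theta})+b\kappa M^{1-p}.$$
*For $\alpha\le B$, the same bound holds for the dense controller of [1], with $\Gamma\le1+\eta$.*

**Proof.** Labels are predictable, so $\mathbb E[Y_t^p\mid r_t=k]\le\sigma^p$. The positive part of $P^{(k)}-P^{(l)}$ is dominated by $P^{(k)}$ and has mass at most $\Delta_{\rm reg}$. By Hölder's inequality, the risk curves of two regimes differ by at most $\sigma\Delta_{\rm reg}^\theta$.

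The curve $\bar R_{t,k}$ is a mixture of the regime curves, and $\rho$ is the average weight placed on regimes other than $k$. Hence $T^{-1}\sum_t\Delta_t\le\sigma\rho\Delta_{\rm reg}^\theta$. Apply Theorem 1 and (2). □

Here $\rho$ is a population version of the regime-mismatch mass of [1]. It enters linearly, as does the mixing cost. In [1] both are raised to the power $\theta$.

### 5.3. The Exact Order and the Necessary Cap

Let $\mathcal P$ be the class of stationary models satisfying Assumptions 1 and 2. Let $\mathcal P_{\rm u}$ be the larger class in which Assumption 2 is weakened to $\mathbb ES_t^p\le\kappa$. For a class $\mathcal Q$, put
$$\mathcal E_n(\mathcal Q)=\sup_{\mathcal Q}\mathbb E\,\ell_{n+1}(\widehat\lambda(\alpha))-\alpha .$$

The examples below specify $(S_t,u_t)$. They are realised by $\widehat{\mathrm{VaR}}_t=0$, $g_t=1$, $s_t=u_t$ and $L_t=S_t$, with $\mathcal F_t$ generated by the auxiliary variables up to time $t$.

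**Lemma 4** (Rare triggers)**.** *Let $(\xi_t)$ be i.i.d. Bernoulli$(\epsilon)$ and let $(\zeta_t)$ be an independent i.i.d. sequence. Suppose $Z_t=f(\xi_{t-1},\dots,\xi_{t-m},\zeta_t)$. Then $(Z_t)$ is stationary, $\beta(k)=0$ for $k\ge m$, and $\beta(k)\le2m\epsilon$ for all $k\ge1$.*

**Proof.** Stationarity is clear. For $k\ge m$, the sequences $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge k}$ use disjoint variables. In general, recompute the second sequence with $\xi_{1-m},\dots,\xi_{-1}$ replaced by zeros. The result is independent of the first sequence, and it differs from the original with probability at most $m\epsilon$. The triangle inequality gives the bound. □

**Theorem 2** (Exact order)**.** *Suppose that $\bar\beta(2)>0$ and $a<\alpha_0\le\alpha\le\sigma/2$. For all sufficiently large $n$,*
$$\mathcal E_n(\mathcal P)\asymp d_n+n^{-\theta},\qquad \mathcal E_n(\mathcal P_{\rm u})\asymp d_n^\theta .$$
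*The constants and the threshold on $n$ depend only on $a,b,p,\kappa,\alpha_0$ and $\bar\beta$.*

**Proof.** *Upper bounds.* The bound for $\mathcal P$ is (8). For $\mathcal P_{\rm u}$, note that capping the loss can only lower the selected inflation. Theorem 1 with the pair $(B,0)$, together with (2), gives
$$\mathcal E_n(\mathcal P_{\rm u})\le17(a+bM)d_n+b\kappa M^{1-p}.$$
Take $M=d_n^{-1/p}$ and use $d_n\le1$.

*The dependence term.* Put $q=q_n\le n$ and $\epsilon=1/(12n)$, and let $\xi_t$ be i.i.d. Bernoulli$(\epsilon)$. Let $J_t$ be the least $j\in\{1,\dots,q\}$ with $\xi_{t-j}=1$, and set $J_t=0$ if there is none. Put $x_0=(\alpha-a)/b$, which lies in $(0,\kappa^{1/p}/2]$. For $x\ge\kappa^{1/p}$ and small $v>0$, define
$$(S_t,u_t)=\begin{cases}(x_0,\ v),&J_t=0,\\ (x,\ 4^{-j}),&J_t=j\ge1.\end{cases}$$
Lemma 4 gives $\beta(k)=0$ for $k\ge q$ and $\beta(k)\le d_n/6$ otherwise. Assumption 1 follows from (1).

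A day with $J_t=0$ has loss at most $\alpha$. A day with $J_t=j\ge1$ has zero loss for $\lambda\ge4^jx$. Hence $\widehat\lambda(\alpha)\le4^qx$ always. On $\{J_{n+1}=0\}$, which has probability at least $1-q\epsilon$, the test loss therefore tends uniformly to $\alpha$ as $v\downarrow0$.

For $1\le j\le q$, consider the event that $\xi_{n+1-j}$ is the only non-zero variable among $\xi_{1-q},\dots,\xi_n$. These events are disjoint, and each has probability at least $\epsilon(1-2n\epsilon)=5\epsilon/6$. On the $j$-th event, $J_{n+1}=j$ and every calibration day has $J_t\le j-1$. Thus $\widehat\lambda(\alpha)\le4^{j-1}x$, and the test loss is at least $3y/4$, where $y=a+bx\ge2\alpha$.

As $v\downarrow0$, the lower limit of the excess is therefore at least
$$q\epsilon\,(5y/8-\alpha)\ge d_ny/96 .$$
With $x=\kappa^{1/p}$ the model lies in $\mathcal P$, so $\mathcal E_n(\mathcal P)\ge\sigma d_n/96$. With $x=(\kappa/d_n)^{1/p}$ we have $\mathbb ES_t^p\le\kappa/2+\kappa/12$. That model lies in $\mathcal P_{\rm u}$, so $\mathcal E_n(\mathcal P_{\rm u})\ge b\kappa^{1/p}d_n^\theta/96$.

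*The tail term.* Now let $\xi_t$ be i.i.d. Bernoulli$(\epsilon)$ with $\epsilon=\bar\beta(2)/6$. Let $\zeta_t$ be i.i.d. Bernoulli$(1/n)$, independent of $\xi$. Put $X_t=\xi_{t-1}(1-\xi_{t-2})$, so that $X_tX_{t-1}=0$. Put $x=(\kappa n)^{1/p}$ and $\alpha'=\alpha n/(n+1)$, which exceeds $a$ for large $n$. Define
$$(S_t,u_t)=\begin{cases}(x\zeta_t,\ 1),&X_t=1,\\ \big(\{\alpha'(1+X_{t-1})-a\}/b,\ v\big),&X_t=0.\end{cases}$$
The scale is predictable. The conditional $p$-th moment equals $\kappa$ in the first case, and $0<S_t\le\kappa^{1/p}$ in the second. Lemma 4 with $m=3$ gives Assumption 1, so the model lies in $\mathcal P$.

At $\lambda=0$, the calibration days with $X_t=0$ have total loss
$$\alpha'\sum_{t=1}^n(1-X_t+X_{t-1})=\alpha'(n+X_0-X_n)\le n\alpha .$$
Hence $\widehat\lambda(\alpha)\le x$ always, and $\widehat\lambda(\alpha)=0$ when $\zeta_1=\dots=\zeta_n=0$.

As $v\downarrow0$, the event $\{X_{n+1}=0\}$ contributes $\alpha'\,\mathbb E(1-X_{n+1}+X_n)=\alpha'$ to the test risk. The event $\{X_{n+1}=1\}$ contributes at least $\epsilon(1-\epsilon)n^{-1}(1-1/n)^n\,bx$. For $n\ge2$ it follows that
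$$\mathcal E_n(\mathcal P)\ge\frac{\epsilon b\kappa^{1/p}}8\,n^{-\theta}-\frac\alpha{n+1}.$$
Since $\theta<1$, this is of order $n^{-\theta}$. The larger of the two lower bounds for $\mathcal P$ is at least half their sum. □

The theorem determines how large a cap the ordinary conformal rule needs in order to meet its budget for the *uncapped* loss.

**Corollary 2** (Control without slack)**.** *Under the conditions of Theorem 2, let $B<(n+1)\alpha$ and*
$$\widetilde\lambda_M=\min\Big\{\lambda\ge0:\sum_{i=1}^n\ell_i^M(\lambda)+B\le(n+1)\alpha\Big\}.$$
*There are constants $c,C>0$ such that the following holds for all large $n$. If $M\ge C(q_n+n^{1/p})$, then $\mathbb E\ell_{n+1}(\widetilde\lambda_M)\le\alpha$ for every model in $\mathcal P$. If $M\le c(q_n+n^{1/p})$, this fails for some model in $\mathcal P$.*

**Proof.** The rule is (3) with uniform weights and budget $\alpha-(B-\alpha)/n$. By Theorem 1 and (2), its uncapped risk is at most
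$$\alpha-\frac{B-\alpha}n+17A\sigma d_n+16(A+4)\sigma n^{-\theta}+b\kappa M^{1-p}.$$
If $M\ge C(q_n+n^{1/p})$ with $C\ge1$, then $M/n\ge C(d_n+n^{-\theta})$ and $M^{1-p}\le n^{-\theta}$. A large $C$ gives the first claim.

For the second claim, $B/n\to0$ and $\widetilde\lambda_M\le\widehat\lambda(\alpha-B/n)$. Apply Theorem 2 at budget $\alpha-B/n$, with $\alpha_0$ replaced by $(a+\alpha_0)/2$. The worst-case risk is at least $\alpha-B/n+c'(d_n+n^{-\theta})$ for some $c'>0$. This exceeds $\alpha$ when $c$ is small and $n$ is large. □

### 5.4. The Pure Severity Loss and Expected Shortfall

In this subsection $a=0$, $b=1$, $M=\infty$ and $s_t=g_t$. Thus $\ell_t(\lambda)=(S_t-\lambda)_+$ and $\sigma=\kappa^{1/p}$. Put $R_i(\lambda)=\mathbb E\ell_i(\lambda)$ and
$$\Delta=\sup_{\lambda\ge0}\Big\{R_{n+1}(\lambda)-\frac1n\sum_{i=1}^nR_i(\lambda)\Big\},$$
$$e_n=n^{1-p}+\frac1n+\frac1n\sum_{k=1}^n\Big\{\bar\beta(k)+\Big(\frac{\bar\beta(k)}k\Big)^\theta\Big\}.$$
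The drift $\Delta$ is zero when the $S_t$ are identically distributed.

**Theorem 3** (Fast rate)**.** *For this loss, under Assumptions 1 and 2 and without stationarity,*
$$\mathbb E\,\ell_{n+1}(\widehat\lambda(\alpha))\le\alpha+\Delta+C_\alpha e_n .$$
*The constant $C_\alpha$ depends only on $p,\kappa,\alpha$ and is non-increasing in $\alpha$.*

**Proof.** A single extreme loss can push $\widehat\lambda(\alpha)$ into a region where the empirical risk is nearly flat. We therefore compare it with a smaller threshold that is always stable.

*Step 1 (the far tail).* Put $c=2A/\alpha$ and $\Lambda=(c\kappa)^{1/(p-1)}$. Then $\mathbb E[\ell_i(\Lambda)\mid\mathcal F_{i-1}]\le\kappa\Lambda^{1-p}=1/c$. For $I\subseteq[n]=\{1,\dots,n\}$, write $F_I=n^{-1}\sum_{i\in I}\ell_i$. Lemma 1 with $V_i=c\,\ell_i(\Lambda)/n$ gives
$$\mathbb E\big(F_{[n]}(\Lambda)-\alpha/2\big)_+\le4c^{p-1}\kappa\,n^{1-p}. \tag{13}$$

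*Step 2 (a stable threshold).* On $[0,\Lambda]$ define
$$\widetilde F_I(\lambda)=F_I(\lambda)-\big(F_I(\Lambda)-\alpha/2\big)_+,\qquad \lambda_I=\min\{\lambda\in[0,\Lambda]:\widetilde F_I(\lambda)\le\alpha\}.$$
The function $\widetilde F_I$ is continuous, convex and non-increasing, with $\widetilde F_I(\Lambda)\le\alpha/2$. Also $\lambda_\emptyset=0$ and $\lambda_{[n]}\le\widehat\lambda(\alpha)$.

For $J\subseteq I$ we have $0\le\widetilde F_I-\widetilde F_J\le F_{I\setminus J}(0)$ on $[0,\Lambda]$, so $\lambda_J\le\lambda_I$. If this inequality is strict, then $\widetilde F_I(\lambda_I)=\alpha$ and $\lambda_I<\Lambda$. Convexity then gives
$$\frac{F_{I\setminus J}(0)}{\lambda_I-\lambda_J}\ge\frac{\widetilde F_I(\lambda_J)-\alpha}{\lambda_I-\lambda_J}\ge\frac{\alpha-\widetilde F_I(\Lambda)}{\Lambda-\lambda_I}\ge\frac\alpha{2\Lambda}.$$
Thus, for every sample,
$$0\le\lambda_I-\lambda_J\le\frac{2\Lambda}{\alpha n}\sum_{j\in I\setminus J}Y_j . \tag{14}$$

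*Step 3 (dyadic deletion).* Fix $i\in\{1,\dots,n+1\}$ and put $\phi_i=\ell_i-R_i$. This function is 1-Lipschitz, being the difference of two non-increasing 1-Lipschitz functions. Let $I_{-1}=[n]$, and let $I_l=\{j\in[n]:|j-i|\ge2^l\}$ for $l\ge0$. Define
$$\Phi_l=\phi_i(\lambda_{I_l})-\phi_i(\lambda_{I_{l+1}}).$$
The set $I_l$ is empty when $2^l>n$, and $\mathbb E\phi_i(0)=0$. Hence $\mathbb E\phi_i(\lambda_{[n]})=\sum_l\mathbb E\Phi_l$, summed over $l\ge-1$ with $2^l\le n$. By (14), $|\mathbb E\Phi_{-1}|\le2\Lambda\sigma/(\alpha n)$.

For $l\ge0$, the variable $\Phi_l$ is a function of $Z_i$ and $Z_{I_l}$. It has mean zero when these are made independent. Inequality (14) bounds $|\Phi_l|$ by a sum over at most $2^{l+1}$ days of $I_l$, and decoupling does not change the law of that sum. Apply Lemmas 2(ii) and 3 to the positive and negative parts of $\Phi_l$, with the first pair in (5):
$$|\mathbb E\Phi_l|\le\frac{24\Lambda}{\alpha n}\,2^l\Big\{\sigma_1\bar\beta(2^l)+\sigma_2\big(\bar\beta(2^l)/2^l\big)^\theta\Big\}.$$
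Every non-increasing $f\ge0$ satisfies $\sum_{l\ge0,\,2^l\le n}2^lf(2^l)\le2\sum_{k=1}^nf(k)$. Since $\sigma\le\sigma_1\le\sigma_2$, it follows that
$$|\mathbb E\phi_i(\lambda_{[n]})|\le48\,(\Lambda\sigma_2/\alpha)\,e_n . \tag{15}$$

*Step 4 (assembly).* By monotonicity and the definition of $\Delta$,
$$\mathbb E\ell_{n+1}(\widehat\lambda(\alpha))\le\Delta+\mathbb EF_{[n]}(\lambda_{[n]})+\mathbb E\phi_{n+1}(\lambda_{[n]})-\frac1n\sum_{i=1}^n\mathbb E\phi_i(\lambda_{[n]}).$$
Also $F_{[n]}(\lambda_{[n]})\le\alpha+(F_{[n]}(\Lambda)-\alpha/2)_+$. Now (13) and (15) give the claim with $C_\alpha=4c^{p-1}\kappa+96\Lambda\sigma_2/\alpha$. □

Let $\mathcal P_{\rm g}$ consist of the models in $\mathcal P$ with $u_t\equiv1$.

**Theorem 4** (Exactness of the fast rate)**.** *For the pure severity loss, suppose that $\bar\beta(2)>0$ and $0<\alpha\le\sigma/3$. There is a constant $c>0$ such that, for all large $n$,*
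$$\mathcal E_n(\mathcal P_{\rm g})\ge c\,\{n^{1-p}+n^{-1}+\bar\beta(n)\}.$$
*Consequently $\mathcal E_n(\mathcal P_{\rm g})\asymp n^{-\min\{1,\gamma,p-1\}}$ for $\bar\beta(k)=k^{-\gamma}$ with $\gamma>0$, $\gamma\ne1$. For a geometric envelope, $\mathcal E_n(\mathcal P_{\rm g})\asymp n^{-\min\{1,p-1\}}$.*

**Proof.** *The tail term.* Put $x=(4n+1)\alpha$ and $\epsilon=\kappa/(2x^p)$. Let the $S_t$ be i.i.d., equal to $x$ with probability $\epsilon$ and to $\alpha$ otherwise. Then $\mathbb ES_t^p\le\kappa$. If no calibration value equals $x$, then $\widehat\lambda(\alpha)=0$. Once $n\epsilon\le1/2$, the test risk is therefore at least
$$(1-n\epsilon)\,\alpha\,(1+4n\epsilon)\ge\alpha(1+n\epsilon),$$
and $n\epsilon\asymp n^{1-p}$.

*The dependence terms.* Fix an integer $1\le q\le n/40$. Put $\mu=\bar\beta(2q)/40$ and $\epsilon=\mu/q$, and let $\xi_t$ be i.i.d. Bernoulli$(\epsilon)$. Define
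$$\chi_t=\max\{\xi_{t-1},\dots,\xi_{t-q}\},\qquad X_t=\chi_t-\chi_{t-q},\qquad S_t=\alpha(2+X_t).$$
We have $S_t\le3\alpha\le\sigma$. Lemma 4 with $m=2q$ then shows that the model lies in $\mathcal P_{\rm g}$.

Let $f$ be the fraction of calibration days with $X_t=-1$, and let
$$z=\frac1n\sum_{t=1}^nX_t=\frac1n\Big(\sum_{t=n-q+1}^n\chi_t-\sum_{t=1-q}^0\chi_t\Big).$$
Then $|z|\le q/n$. The fraction of days with $X_t=1$ is $f+z$, so $f\le1/2$ when $z>0$.

Write $\widehat\lambda(\alpha)=\alpha(1+y)$. For $-1\le y'\le1$, the empirical risk at $\alpha(1+y')$ is $\alpha(1+z-y'+fy'_+)$. Hence $y=z$ if $z\le0$, and $y=z/(1-f)$ otherwise. In both cases $y=z+fy_+$ and $z_+\le y_+\le2z_+\le1$. The test loss is
$$\alpha\big(1+X_{n+1}-y+y_+\mathbf 1\{X_{n+1}=-1\}\big).$$
Since $\mathbb EX_t=\mathbb Ez=0$, the excess divided by $\alpha$ equals
$$\mathbb E\big[y_+(\mathbf 1\{X_{n+1}=-1\}-f)\big]\ge\mathbb E\big[z_+\mathbf 1\{X_{n+1}=-1\}\big]-2\,\mathbb E[z_+f]. \tag{16}$$

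For $1\le j\le q$, consider the event that $\xi_{n+1-q-j}$ is the only non-zero variable with index in $[1-2q,0]\cup[n+1-2q,n]$. These events are disjoint, and each has probability at least $\epsilon(1-4\mu)$. On the $j$-th event, $X_{n+1}=-1$ and $z=(q+1-j)/n$. The first term on the right of (16) is thus at least $(1-4\mu)\mu q/(2n)$.

For the second term, use
$$z_+\le\frac qn\sum_{s=n+1-2q}^n\xi_s,\qquad f\le\frac1n\sum_{t=1}^n\sum_{j=1}^q\xi_{t-q-j}.$$
A given $\xi_s$ occurs at most $q$ times in the double sum, so $\mathbb E[\xi_sf]\le\epsilon(q/n+\mu)$. Hence $\mathbb E[z_+f]\le2(\mu q/n)(q/n+\mu)$.

Both $\mu$ and $q/n$ are at most $1/40$. The excess is therefore at least
$$\frac{\alpha\mu q}{4n}=\frac{\alpha\,q\,\bar\beta(2q)}{160\,n}.$$
Taking $q=1$ and $q=\lfloor n/40\rfloor$ gives the terms $n^{-1}$ and $\bar\beta(n)$.

*Matching.* Let $\bar\beta(k)=k^{-\gamma}$ with $\gamma\ne1$. The first sum in $e_n$ contributes $O(n^{-\min\{1,\gamma\}})$. The second contributes $n^{-1}\sum_{k\le n}k^{-\gamma'}$, where
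$$\gamma'=\theta(1+\gamma)=\theta\gamma+(1-\theta)(p-1)\ge\min\{\gamma,p-1\}.$$
If $\gamma'\ne1$, this is $O(n^{-\min\{1,\gamma,p-1\}})$. If $\gamma'=1$, then $\min\{\gamma,p-1\}<1$, so $(\log n)/n$ obeys the same bound. For a geometric envelope both sums converge. Theorem 3 with $\Delta=0$ completes the proof. □

For a variable $U$ with quantile function $F_U^{-1}$ and $\tau\in(0,1)$, recall that $\mathrm{ES}_\tau(U)=(1-\tau)^{-1}\int_\tau^1F_U^{-1}(v)\,dv$. Consider the loss left uncovered by the calibrated expected-shortfall forecast, in units of the predicted gap:
$$U_\alpha=\frac{L_{n+1}-\widehat{\mathrm{ES}}_{n+1}-\widehat\lambda(\alpha)\,g_{n+1}}{g_{n+1}}.$$

**Corollary 3** (Expected shortfall of the residual)**.** *Under the conditions of Theorem 3,*
$$\mathrm{ES}_\tau(U_{1-\tau})\le\frac{\Delta+C_{1-\tau}\,e_n}{1-\tau}.$$
*If $\Delta=0$ and the budget $\alpha=1-\tau-C_{(1-\tau)/2}\,e_n$ is at least $(1-\tau)/2$, then $\mathrm{ES}_\tau(U_\alpha)\le0$.*

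**Proof.** Integrating $F_U^{-1}\le-1+(F_U^{-1}+1)_+$ gives
$$\mathrm{ES}_\tau(U)\le-1+\frac{\mathbb E(U+1)_+}{1-\tau}.$$
Since $(U_\alpha+1)_+=\ell_{n+1}(\widehat\lambda(\alpha))$, both claims follow from Theorem 3 and the monotonicity of $C_\alpha$. □

## 6. Discussion

For the general loss with $\bar\beta(k)=k^{-\gamma}$, the worst-case order equals the tail term $n^{-\theta}$ exactly when $\gamma\ge p-1$. For geometric mixing, the additive bound improves on $d_n^\theta$ by a logarithmic factor, while the pure severity loss gains a power of $n$. The moment orders adopted in [1] are $p=2.5$ for exchange rates and $p=1.7$ for Bitcoin. Under stationary geometric mixing, the pure severity loss raises the corresponding exponents from $0.60$ and $0.41$ to $1$ and $0.70$.

Corollary 3 does not require the predicted gap to be accurate. It is, however, one-sided and unconditional, and a poor forecaster can make it conservative.

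The results have further limits.

- The lower bounds concern the uniform threshold rule and rules that never inflate more than it does. They are not minimax bounds over all procedures.
- The examples in Theorem 2 vary the ratio $s_t/g_t$, as the assumptions of [1] allow. For $a>0$ with $s_t=g_t$, the configuration used in the experiments of [1], the upper bound of Theorem 1 holds but we do not show that it is exact.
- For a single non-stationary test day and the general loss, (7) gives only order $d_N^\theta$ plus drift.
- The constants are not optimised and are too large to certify capital from a few years of daily data. Corollary 2 and the second part of Corollary 3 also require $p$, $\kappa$ and a mixing envelope. We report no experiments.

## 7. Conclusions

For stationary β-mixing data with a conditional $p$-th moment, calibration on the whole sample has excess risk $O(d_n+n^{-(p-1)/p})$. The heavy-tail exponent acts on the sample size and leaves the dependence cost unchanged. In the stated budget range this order is exact, and it deteriorates to $d_n^{(p-1)/p}$ when the moment is only unconditional. The gap-scaled pure severity loss converges faster still and gives a finite-sample bound on the expected shortfall of the forecast residual. The exact rates for the mixed loss with $s_t=g_t$, and for the general loss on a single non-stationary day, remain open.
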